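# The Local-Search Barrier in Planted Clustering with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the planted partition model, $n$ nodes form $r$ clusters of size $K$. Edges appear with probability $p$ within clusters and $q$ between them. Chen and Xu located the limits of exhaustive likelihood maximization, of its convex relaxation, and of counting. We ask when the likelihood can be maximized by moving one node at a time.

We take $p>q$, $p/q$ bounded and $q\le 1/2$, and replace the constraint on cluster sizes by a penalty. For polynomially many clusters of polynomial size, local search at a fixed temperature from a worst-case start has its threshold at
$$(p-q)^2/q\;\asymp\; n^2/K^3,$$
up to logarithmic factors. Above it, a Gibbs sampler recovers the clusters exactly in polynomial time from every start. Between it and the information limit, every temperature has an uninformative start that traps the search for superpolynomial time. For $r$ planted cliques covering the graph, the threshold is $K\approx n^{2/3}$.

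We also fit the likelihood with $k\le r$ parts. For large $k$, and up to logarithms, its maximizer becomes informative a factor $k$ below the spectral barrier, and local search succeeds a factor $k$ above it.

## 1 Introduction

We work with the model of Chen and Xu [1], without isolated nodes.

**Definition 1 (Planted partition).** The $n=rK$ nodes are divided into clusters $C_1,\dots,C_r$ of size $K$. Pairs are joined independently, with probability $p$ inside a cluster and $q<p$ otherwise. The adjacency matrix is $A$.

The maximum likelihood estimator (MLE) chooses the partition into $r$ equal parts that has the most internal edges. In [1] it is either computed by enumeration or relaxed to a convex program. A third option is to improve a partition by small moves. To allow moves of a single node, we charge for the sizes of the parts instead of fixing them.

**Definition 2 (Likelihood and local search).** For a coloring $\sigma\in[k]^n$ and an inverse temperature $\gamma>0$, let
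$$H(\sigma)=\sum_{i<j}(A_{ij}-\tau)\,\mathbf 1\{\sigma_i=\sigma_j\},\qquad \tau=q+\tfrac34(p-q),\qquad \pi_\gamma(\sigma)\propto e^{\gamma H(\sigma)}.$$
A *local search* is any Markov chain that recolors at most one node per step and has $\pi_\gamma$ as a stationary law.

The Metropolis algorithm and the Gibbs sampler are examples. When $k=r$ and the color classes have equal size, $H$ is the objective of the MLE minus a constant.

Our question is where local search belongs in the phase diagram of [1]. Does it reach as far as convex relaxation, and does it even reach as far as counting common neighbors?

### 1.1 The Three Regimes

Measure the signal by
$$\lambda=\frac{K^2(p-q)^2}{nq(1-q)}.$$
In these units the information barrier of [1] is $\lambda\asymp 1/r$ and the spectral barrier is $\lambda\asymp1$. In this subsection we ignore logarithmic factors and take $p/q$ bounded, $q\le1/2$, and $r$ and $K$ polynomial in $n$. We also stay above the information barrier. For a large divisor $k$ of $r$ there are three regimes.

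- **The Blind Regime: $\lambda\lesssim1/k$.** The global maximizer of $H$ scatters every cluster over many colors.
- **The Trapped Regime: $1/k\lesssim\lambda\lesssim k$.** The maximizer keeps almost all clusters almost intact. At every temperature, however, some start keeps local search uninformative for superpolynomial time.
- **The Local Regime: $\lambda\gtrsim k$.** From every start, the Gibbs sampler reaches in polynomial time a coloring that keeps almost all clusters almost intact. For $k=r$ it recovers them exactly.

Taking $k=r$ adds the last row of Table 1 to the barriers of [1].

**Table 1: Barriers for planted partition, up to logarithmic factors**

| Method | $\lambda$ | $(p-q)^2/q$ | $K$, when $p=1$, $q=1/2$ |
|---|---|---|---|
| Exhaustive MLE [1] | $1/r$ | $1/K$ | $\log n$ |
| Convexified MLE [1] | $1$ | $n/K^2$ | $\sqrt n$ |
| Counting [1] | $\sqrt n/r$ | $\sqrt n/K$ | $\sqrt n$ |
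| **Local search, worst start** | $r$ | $n^2/K^3$ | $n^{2/3}$ |

Local search therefore needs $r$ times more signal than convex relaxation. It beats counting when $K>n^{3/4}$ and loses to counting when $n^{1/2}<K<n^{3/4}$. The three methods of [1] succeed on nested regions, but this fourth method breaks the nesting.

**Scope.** The trapping start may depend on the graph and the clusters. We prove no lower bound for a uniformly random start, or for a temperature that changes over time.

### 1.2 Related Work

**Local search for two clusters.** Jerrum and Sorkin [2] showed that the Metropolis algorithm finds a planted bisection when $p-q\ge n^{-1/6+\epsilon}$. Carson and Impagliazzo [3] reached roughly $n^{-1/4}$ with hill-climbing. Liu et al. [4] obtained weak recovery of two communities by Glauber dynamics. We use their observation that a chain stopped at a random time is almost stationary under each single update. Our positive result allows polynomially many clusters and gives exact recovery from every start.

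**Traps.** Lower bounds from a bad start go back to Jerrum [5]. Ben Arous, Wein and Zadik [6] found such traps in sparse PCA. For one planted clique, the exponent $2/3$ appears in the first-moment calculations of Gamarnik and Zadik [7]. Bhamidi et al. [9] found an overlap gap for modularity with a fixed number of communities, caused by a decoy partition with too few parts. Our traps are instead balanced and nearly uncorrelated with the clusters.

Chen, Sheehan and Zadik [8] observed a geometric rule in sparse tensor PCA and sparse regression: the algorithmic threshold is the geometric mean of the statistical and the low-temperature MCMC thresholds. Our thresholds $1/k$, $1$ and $k$ follow this rule, here in a model of growing rank and with a lower bound at all temperatures.

**The spectral barrier.** Low-degree evidence for this barrier with fewer than $\sqrt n$ clusters is given in [10]. Our lower bound concerns a narrower class of algorithms and extends polynomially above that barrier.

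### 1.3 Preliminaries

Throughout, $n$ is large and
$$q\le\tfrac12,\qquad q<p\le C_0q,\qquad 2\le k\le r,\qquad r\lambda\ge C\log n. \tag{1}$$
The last condition keeps us out of the impossible regime of [1]. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on $C_0$. *With high probability* (w.h.p.) means with probability $1-O(1/n)$.

Put $d=p-q$ and $m=n/k$. Then (1) gives $mp\ge Kd\ge\log n$. For a coloring $\sigma$, let $n_b$ be the size of color class $b$, and let $N_{ab}$ be the number of its nodes that lie in $C_a$. The *overlap*
$$\operatorname{ov}(\sigma)=\frac1{nK}\sum_{a,b}N_{ab}^2\in[1/k,1]$$
is the probability that two independent random nodes of a random cluster have the same color.

Let $W=A-\mathbb EA$ and $\zeta=C_1\sqrt{mp\log n}$, where $C_1$ is a large absolute constant. W.h.p.,
$$|\mathbf 1_S^\top W\mathbf 1_{S'}|\le\zeta\,(|S|+|S'|)\max\{1,|S'|/m\}\quad\text{for all }S,S'\subseteq[n], \tag{2}$$
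$$\|W\mathbf 1_{C_a}\|_\infty\le\zeta,\qquad \|W_{C_a\times C_a}\|_{\rm op}\le\zeta\quad\text{for all }a. \tag{3}$$
For (2), apply Bernstein's inequality at failure probability $2n^{-3(|S|+|S'|)}$ and take a union bound. For (3), use the scalar and matrix Bernstein inequalities [11]. Bound (2) also holds for the centered adjacency matrix of $G(n,q)$.

## 2 The Blind Regime and the Global Maximum

We first determine when the maximizer of $H$ is worth finding.

**Theorem 1.** Assume (1).

(a) If $k$ divides $r$, then w.h.p. every maximizer of $H$ has overlap at least $1-C\sqrt{\log n/(k\lambda)}$.

(b) If $k\lambda\le c/\log^4n$, then w.h.p. a uniformly chosen maximizer has overlap at most $C(1/k+\log n/K)$.

As $k$ decreases from $r$, the threshold $1/k$ moves from the information barrier toward the spectral barrier.

## 3 The Trapped Regime and the Limits of Local Search

**Theorem 2.** Assume (1) and $r\ge C\log n$. Let $t\ge\log n$ be an integer with
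$$t^3\log n\le ck/\lambda,\qquad t^5\log n\le c\,nq/k. \tag{4}$$
Fix any $\gamma>0$, which may depend on $n$. W.h.p. the graph has the following property. Every local search has a start from which, with probability at least $1-e^{-t}$, its overlap stays below $C(1/k+t/K)$ for $e^t$ steps.

The trapping time is superpolynomial once $\lambda\le k/\log^5n$ and $nq/k\ge\log^7n$.

To see where the threshold comes from, consider an uninformative coloring. Each color contains about $K/k$ members of a node's own cluster. The planted edges thus add about $Kd/k$ to that node's score for a color, while the noise in the score is about $\sqrt{nq/k}$. The squared ratio is about $\lambda/k$.

The difficulty lies at low temperature, where a small change in the scores can change $\pi_\gamma$ completely. The proof handles this by using the randomness of the graph in place of thermal noise.

## 4 The Local Regime and a Gibbs Sampler

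Let $h_{ib}=\sum_{j\ne i}(A_{ij}-\tau)\mathbf 1\{\sigma_j=b\}$ be the score of color $b$ at node $i$.

**Algorithm 1 (Gibbs sampler)**

1. Start from any coloring. Draw a number of steps uniformly from $\{0,\dots,n^{10}-1\}$.
2. At each step, choose a uniform node $i$ and give it color $b$ with probability proportional to $e^{\gamma h_{ib}}$.
3. Output the last coloring $\hat\sigma$.

**Theorem 3.** Assume (1) and
$$\frac{C(k+\log n)}{Kd}\le\gamma\le\frac{c}{\sqrt{mp\log n}}. \tag{5}$$
W.h.p. the graph is such that the following hold for every start.

(a) With probability $1-O(1/n)$, every class of $\hat\sigma$ has at most $1.01m+1.4K$ nodes. Moreover,
$$\mathbb E[1-\operatorname{ov}(\hat\sigma)]\le C\Big(\frac{k}{\gamma Kd}+\gamma\sqrt{mp\log n}\Big).$$

(b) If $k=r$, then with probability $1-O(1/n)$ the color classes of $\hat\sigma$ are exactly the clusters.

The window (5) is nonempty when $\lambda\ge C(k+\log n)^2(\log n)/k$. For $k=r\ge\log n$, it suffices that $\lambda\ge Cr\log n$. For $k=2$, it suffices that $\lambda\ge C\log^3n$. So local search with two colors finds a coarse grouping of the clusters almost down to the spectral barrier. We have not optimized the exponent $10$.

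Theorems 2 and 3 together draw a new line in the phase diagram of [1].

**Corollary 4.** Let $k=r$, $p=2q=n^{-\alpha}$ and $K=\Theta(n^\beta)$, where $0\le\alpha<\beta<1$.

- If $\alpha<3\beta-2$, Algorithm 1 at a suitable temperature recovers the clusters w.h.p. from every start.
- If $\alpha>3\beta-2$, there is $\delta>0$ such that, at any given temperature, w.h.p. every local search has a start from which its overlap stays below $n^{-\delta}$ for $\exp(n^\delta)$ steps, with probability $1-o(1)$.

## 5 Proofs of Theorems 1(b) and 2

### 5.1 Capping the planted edges

Write the graph as $G\cup B$. Here $G\sim G(n,q)$, and $B$ independently contains each within-cluster pair with probability $d/(1-q)$. W.h.p. $B$ has maximum degree at most $CKd$, and we fix such a $B$. Let $H_G$ be $H$ evaluated on $G$.

Put $s=\sqrt{mq}$ and $L=\sqrt{30\,t\log n}$. Let $t\ge\log n$ and $D\ge1$ be integers with
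$$tLD\le cs. \tag{6}$$

For a graph $F$, let $\psi_F(\sigma)$ be the largest number of monochromatic edges of $F$ that form a subgraph of maximum degree at most $D$. Degree-capped counts of this kind are used in node differential privacy [12]. Deleting all edges at one node lowers $\psi_F$ by an amount in $[0,D]$. Define
$$\tilde H=H_G+\psi_{B\setminus G},\qquad w(\mathcal A)=\sum_{\sigma\in\mathcal A}e^{\gamma\tilde H(\sigma)}.$$
If each node has at most $D$ neighbors in $B$ of its own color, then $\tilde H(\sigma)=H(\sigma)$.

Call a coloring *moderate* if all class sizes lie in $[m/2,2m]$. Divide the clusters into two groups, and call their unions $V_1,V_2$ the *halves*. Let $\Omega$ consist of the moderate colorings in which each half contains at least a third of every class.

**Lemma 5.** Suppose $\Omega\ne\emptyset$. Given $G$, draw $\tilde\sigma\in\Omega$ with probability proportional to $e^{\gamma\tilde H}$. For every set $T$ of $t$ nodes in one half,
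$$\mathbb P(T\text{ is monochromatic in }\tilde\sigma)\le k(20/k)^t .$$

**Proof.** *Step 1: remove the signal at $2t$ nodes.* Let $(g_\sigma)$ be independent standard Gumbel variables. By the Gumbel-max identity, we may take $\tilde\sigma$ to maximize $\tilde H(\sigma)+g_\sigma/\gamma$ over $\Omega$. Almost surely all maximizers below are unique, for every value of $G$.

Fix another $t$-set $T'$, disjoint from $T$ and in the same half. Let $B^\circ$ be $B$ with all edges at $T\cup T'$ deleted, and set
$$\mathcal H(\sigma)=H_G(\sigma)+\psi_{B^\circ\setminus G}(\sigma)+g_\sigma/\gamma .$$
The objective defining $\tilde\sigma$ exceeds $\mathcal H$ by an amount in $[0,\Delta]$, where $\Delta=2tD$.

Let $\sigma^+$ maximize $\mathcal H$ over the colorings in $\Omega$ that make $T$ monochromatic. Let $\sigma^-$ maximize it over the rest of $\Omega$. Both families are nonempty, since $2\le t\le m/6$ and $\Omega$ is invariant under permutations within a half. Put
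$$\Gamma=\mathcal H(\sigma^+)-\mathcal H(\sigma^-),\qquad \Phi(x)=\mathbb P(\Gamma\ge x).$$
Exchanging $T$ and $T'$ preserves $B^\circ$, $\Omega$ and the law of $(G,g)$. So the corresponding gap for $T'$ has the same law as $\Gamma$. It follows that
$$\mathbb P(T\text{ monochromatic in }\tilde\sigma)\le\Phi(-\Delta),\qquad \Phi(\Delta+1)\le\mathbb P(T'\text{ monochromatic in }\tilde\sigma). \tag{7}$$
It remains to show that $\Phi$ decreases slowly.

*Step 2: degrees into optimal classes are typical.* Let $e(j,X)$ be the number of $G$-neighbors of $j$ in $X$. Let $Q$ be the class of $T$ in $\sigma^+$. For $j\in T$, let $Q_j$ be the class of $j$ in $\sigma^-$.

We claim that the following holds outside an event of probability $n^{-10t}$. For every $j\in T$, every $X\in\{Q,\,Q\cap Q_j\}$, and every half $V$ with $|X\cap V|\le2|X\setminus V|$,
$$\big|e(j,X\cap V)-q|X\cap V|\big|\le CLs. \tag{8}$$

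To prove this, fix $j$, $V$ and a node $i\notin V$ with $i\neq j$. Define $\sigma^{\pm,i}$ like $\sigma^\pm$, with the extra constraint $\sigma_i=\sigma_j$, ignoring empty families.

For $v\in V\setminus\{j\}$, neither $iv$ nor $jv$ belongs to $B^\circ$. Exchanging $G_{iv}$ and $G_{jv}$ therefore leaves $\mathcal H$ unchanged on every coloring with $\sigma_i=\sigma_j$.

Condition on $g$, on the sums $G_{iv}+G_{jv}$ for these $v$, and on all other entries of $G$. This determines $\sigma^{\pm,i}$, while the nonzero differences $G_{jv}-G_{iv}$ remain independent fair signs. By Hoeffding's inequality, a set $X$ determined by $\sigma^{\pm,i}$ satisfies
$$|e(j,X\cap V)-e(i,X\cap V)|\le L\sqrt{e(j,X\cap V)+e(i,X\cap V)}+1 \tag{9}$$
except with probability $2n^{-15t}$.

If $i\in Q$, then $\sigma^+=\sigma^{+,i}$. If $i\in Q_j$, then $\sigma^-=\sigma^{-,i}$. A union bound therefore gives (9) for all $j$, all $V$, both choices of $X$, and all $i\in X\setminus V$, except with probability $n^{-11t}$.

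Next, Bernstein's inequality and a union bound show the following, except with probability $n^{-11t}$. For all disjoint sets $S,S'$ of size at most $2m$, the number of $G$-edges between them is within $CLs(|S|+|S'|)$ of $q|S||S'|$. Here we used $L\le s$.

Consequently, the average $\bar e$ of $e(i,X\cap V)$ over $i\in X\setminus V$ is within $CLs$ of $q|X\cap V|$. In particular, $\bar e\le Cs^2$. Averaging (9) and using concavity gives
$$|e(j,X\cap V)-\bar e|\le L\sqrt{e(j,X\cap V)+\bar e}+1,$$
which implies (8).

We draw two consequences from (8):
$$e(j,Q)-q(|Q|-1)\le CLs\quad(j\in T),\qquad \sum_{j\in T}e(j,Q\setminus Q_j)\ge s^2/30. \tag{10}$$
The first follows by applying (8) to $Q$ and both halves.

For the second, $T$ is not monochromatic in $\sigma^-$, so some $j\in T$ has $|Q\cap Q_j|\le|Q|/2$. Let $V$ be the half that contains the smaller part of $Q\cap Q_j$. Subtracting the two instances of (8) gives
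$$e(j,Q\setminus Q_j)\ge q\big(|Q|/3-|Q|/4\big)-CLs\ge s^2/24-CLs\ge s^2/30 .$$

*Step 3: add one edge.* Take $j\in T$ and a non-neighbor $v\in Q\setminus\{j\}$, and let $G^+=G+jv$. This raises $\mathcal H(\sigma^+)$ by one and every other value by at most one. So $\sigma^+$ and $Q$ do not change. The maximum over the other family does not rise unless its new maximizer gives $j$ and $v$ the same color. Hence
$$\Gamma(G^+)\ge\Gamma(G)+\mathbf 1\{v\notin Q_j(G^+)\}.$$
The map $(G,v)\mapsto(G^+,v)$ is injective and multiplies probabilities by $q/(1-q)$. Thus, for every real $x$,
$$\frac q{1-q}\,\mathbb E\big[(|Q|-1-e(j,Q))\mathbf 1_{\Gamma\ge x}\big]\le\mathbb E\big[e(j,Q\cap Q_j)\mathbf 1_{\Gamma\ge x}+e(j,Q\setminus Q_j)\mathbf 1_{\Gamma\ge x+1}\big].$$
Rearranging,
$$\mathbb E\big[e(j,Q\setminus Q_j)\mathbf 1_{x\le\Gamma<x+1}\big]\le\frac1{1-q}\,\mathbb E\big[(e(j,Q)-q(|Q|-1))\mathbf 1_{\Gamma\ge x}\big].$$
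Sum over $j\in T$ and apply (10). With $\eta=CtL/s$, we get
$$\Phi(x)-\Phi(x+1)\le\eta\,\Phi(x)+n^{-8t}.$$
By (6), $\eta D\le1/10$. Iterating $2\Delta+1\le5tD$ times gives
$$\Phi(-\Delta)\le e^t\big(\Phi(\Delta+1)+n^{-7t}\big).$$

*Step 4: average over $T'$.* Combine the last bound with (7), and choose $T'$ uniformly. Its half has at least $n/3$ nodes, and every class has at most $2m$. So $T'$ is monochromatic with probability at most $(7/k)^{t-1}$, and the lemma follows. ∎

Step 3 is a form of the winner-gap argument from smoothed analysis [13]. Step 2 is what makes it strong enough to give the threshold $\lambda\asymp k$.

### 5.2 Most of the weight is uninformative

Now assume also that $r\ge C\log n$ and $D\ge C_2(Kd/k+t)$, for a large constant $C_2$. Put $M=\lceil C_2(K/k+t)\rceil$. Since $K/k=m/r$, these assumptions and (6) give $2M\le m/(72\log n)$.

Define three sets of colorings.

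- $\mathcal S$ contains the moderate colorings with all $N_{ab}\le m/(72\log n)$.
- $\mathcal G\subseteq\mathcal S$ contains the moderate colorings with all $N_{ab}<M$ in which every node has fewer than $D$ neighbors in $B$ of each color.
- $\mathcal L$ contains the colorings whose largest class is at least $3/2$ times as large as the smallest.

Coloring the nodes cyclically, cluster by cluster, shows that $\mathcal S\neq\emptyset$.

**Lemma 6.** W.h.p.,
$$w(\mathcal S\setminus\mathcal G)\le4e^{-3t}w(\mathcal G),\qquad w(\mathcal G\cap\mathcal L)\le e^{-3t}w(\mathcal S),\qquad w(\mathcal L)\le e^{-3t}w([k]^n).$$

**Proof.** Assign the clusters to halves by independent fair coins.

If $N_{ab}\ge M$, then $C_a$ has at least $\binom Mt$ monochromatic $t$-subsets. By Lemma 5, this happens in $\tilde\sigma$ for some $a,b$ with probability at most
$$rk\big(40K/(kM)\big)^t\le e^{-4t}.$$
The same count applies to the $B$-neighborhoods, each of which lies in one cluster and has at most $CKd$ nodes. Thus $\mathbb P(\tilde\sigma\notin\mathcal G)\le2e^{-4t}$. By Markov's inequality, w.h.p.
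$$w(\Omega\setminus\mathcal G)\le2e^{-3t}w(\mathcal G).$$
This bound is trivial if $\Omega$ is empty.

For a fixed $\sigma\in\mathcal S$, Hoeffding's inequality for the coins gives $\mathbb P(\sigma\notin\Omega)\le2k/n^2$. The weights do not depend on the coins. So w.h.p. $\Omega$ carries at least half the weight of $\mathcal S\setminus\mathcal G$. This proves the first bound.

For the other two, fix two colors, their union $X$ of size $x\ge m$, and the coloring outside $X$. Compare a split of $X$ with size ratio at least $3/2$ to an *even* split, whose sizes differ by at most one.

- The even split has larger $\mathbb EH_G$, by at least $\frac{3d}{16}(x^2/25-1)\ge dx^2/200$.
- By (2) for $G$, the centered parts of $H_G$ differ by at most $2\zeta x^2/m$.
- The capped terms differ by at most $Dx/2\le\zeta x^2/m$.

By (1), $3\zeta/m\le d/200$. So every even split has at least the weight of every such uneven split.

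There are at least $2^x/(x+1)$ even splits and at most $2^{x+1}e^{-x/50}$ uneven ones. In a coloring from $\mathcal L$, the largest and smallest classes form an uneven split with $x\ge m$. Summing over pairs of colors proves the third bound, because $2k^2(n+1)e^{-m/50}\le e^{-3t}$.

Finally, evenly resplitting two classes of a coloring in $\mathcal G$ gives a coloring in $\mathcal S$. The same sum therefore proves the second bound. ∎

### 5.3 Completing the proofs

**Proof of Theorem 2.** Take $D=\lceil C_2(Kd/k+t)\rceil$. Since $(Kd/k)^2\le s^2\lambda/k$, condition (4) implies (6).

Let $\mathcal T=\mathcal G\setminus\mathcal L$. Let $\partial\mathcal T$ consist of the colorings outside $\mathcal T$ that differ in one node from a coloring in $\mathcal T$. Then $\partial\mathcal T\subseteq\mathcal S\setminus\mathcal T$, and $\tilde H=H$ on $\mathcal T\cup\partial\mathcal T$. Lemma 6 shows that $\mathcal T\ne\emptyset$ and
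$$\pi_\gamma(\partial\mathcal T)\le6e^{-3t}\pi_\gamma(\mathcal T).$$

Start the chain from $\pi_\gamma(\cdot\mid\mathcal T)$. By stationarity, its law at each time is at most $\pi_\gamma/\pi_\gamma(\mathcal T)$. It therefore visits $\partial\mathcal T$ within $e^t$ steps with probability at most $6e^{-2t}\le e^{-t}$. Some deterministic start satisfies the same bound. On $\mathcal T$, the overlap is below $M/K$. ∎

**Proof of Theorem 1(b).** Take $t=\lceil\log n\rceil$ and $D=\lceil CKd\rceil$, larger than every degree of $B$. Then $\tilde H=H$ everywhere. Condition (6) holds because $(Kd)^2\le s^2k\lambda$.

Also $r/k\ge C\log^5n$ by (1), so every moderate coloring lies in $\mathcal S$. Colorings outside $\mathcal L$ are moderate. Lemma 6 now gives $\mathbb E\,\pi_\gamma(\mathcal G^c)=O(1/n)$, uniformly in $\gamma$. Let $\gamma\to\infty$. ∎

## 6 Proofs of Theorems 1(a) and 3

Fix a graph satisfying (2) and (3). Write $\mathbf 1_b$ for the indicator of color class $b$.

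**Proof of Theorem 1(a).** Up to an additive constant,
$$2H(\sigma)=dnK\operatorname{ov}(\sigma)-\tfrac34d\sum_b(n_b-m)^2+\sum_b\mathbf 1_b^\top W\mathbf 1_b .$$
By (2), the $b$-th noise term is at most $4\zeta n_b$ if $n_b\le2m$, and at most $8\zeta(n_b-m)^2/m$ otherwise. If $\zeta\le Kd/11$, the penalty absorbs the terms of the second kind.

A coloring with $r/k$ whole clusters per color has overlap one, zero penalty, and noise at least $-2\zeta n$. Comparing a maximizer with it gives $1-\operatorname{ov}\le6\zeta/(Kd)$. In all cases,
$$1-\operatorname{ov}\le11\zeta/(Kd)\le C\sqrt{\log n/(k\lambda)}.\qquad∎$$

The rest of this section proves Theorem 3. Put $\kappa=\gamma Kd/k$. By (5), $\kappa$ exceeds a large constant, $\gamma\zeta$ is below a small constant, and $\zeta\le Kd/\kappa$. All expectations now refer to the output of Algorithm 1.

### 6.1 Local stationarity

Let $P_i$ be the update at node $i$, and let $\mu_\ell$ be the law after $\ell$ steps. The chain rule gives
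$$\mathrm{KL}(\mu\|\pi_\gamma)-\mathrm{KL}(\mu P_i\|\pi_\gamma)=\mathrm{KL}(\mu\|\mu P_i).$$
We have $\mathrm{KL}(\mu_0\|\pi_\gamma)\le n^2$. Convexity and telescoping yield $\sum_{\ell,i}\mathrm{KL}(\mu_\ell\|\mu_\ell P_i)\le n^3$. As in [4], Pinsker's inequality then gives
$$|\mathbb Ef-\mathbb EP_if|\le n^{-3}\|f\|_\infty\quad\text{for all }i\text{ and }f. \tag{11}$$

For $i\in C_a$, split the score into a part shared by the cluster and a remainder:
$$h_{ib}=f_{ab}+\xi_{ib},\qquad f_{ab}=d\big(N_{ab}-\tfrac34n_b\big),\qquad \xi_{ib}=(W\mathbf 1_b)_i-\tfrac d4\mathbf 1\{\sigma_i=b\}.$$

Call a coloring *calm* if every node's current score is within $4\log n/\gamma$ of its best score. By (11), the output is calm except with probability $2/n^2$.

In a calm coloring, let the largest class have size $x$. Compare its color with that of the smallest class, and average over its members. By (2),
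$$\tfrac34d(x-m)\le Kd+4\zeta x/m+4\log n/\gamma .$$
With (5), this gives $x\le1.01m+1.4K\le3m$, which is the size bound in part (a).

### 6.2 Few nodes are undecided

Let $z_i\in\mathbb R^k$ be the update distribution at node $i$. For a probability vector $z$, put $\Sigma(z)=\operatorname{diag}(z)-zz^\top$. Define
$$\Sigma_i=\Sigma(z_i),\qquad v_i=\operatorname{tr}\Sigma_i=1-\|z_i\|_2^2,\qquad v(S)=\sum_{i\in S}v_i,\qquad \bar v=\mathbb E\,v([n]).$$
Thus $v_i$ measures how undecided node $i$ is.

**Lemma 7.** $\displaystyle\ \mathbb E\sum_a v(C_a)^2\le\frac{8K}\kappa\Big(\bar v+\frac1n\Big).$

**Proof.** Let $x_i\in\mathbb R^k$ indicate the color of $i$, and put $y_i=x_i-z_i$ and $J_{ij}=A_{ij}-\tau$. We expand the nonnegative quantity $\mathbb E\|\sum_{i\in C_a}y_i\|^2$.

For the diagonal terms, $P_i\|y_i\|^2=v_i$.

For $i\ne j$, let $u$ be the update distribution at $i$ with the contribution of $j$ omitted. None of $u$, $x_i$, $z_j$ depends on $\sigma_j$. Taylor's theorem gives
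$$\|z_i-u-\gamma J_{ij}\Sigma(u)x_j\|_\infty\le C\gamma^2J_{ij}^2,\qquad \|\Sigma(u)-\Sigma_i\|_{\rm op}\le C\gamma|J_{ij}| .$$
We also have $P_jy_j=0$, $P_j(x_jy_j^\top)=\Sigma_j$ and $P_j\|y_j\|_1=2v_j$. Therefore
$$P_j\langle y_i,y_j\rangle\le-\gamma J_{ij}\langle\Sigma_i,\Sigma_j\rangle+C\gamma^2J_{ij}^2v_j .$$

Within a cluster, $J_{ij}=d/4+W_{ij}$. By (3), $\sum_{i\in C_a\setminus\{j\}}J_{ij}^2\le2\zeta^2$. Using (3) again, together with $\|\Sigma_i\|_F^2\le v_i$,
$$\sum_{i\ne j\in C_a}J_{ij}\langle\Sigma_i,\Sigma_j\rangle\ge\frac d4\Big\|\sum_{i\in C_a}\Sigma_i\Big\|_F^2-2\zeta\,v(C_a)\ge\frac d{4k}v(C_a)^2-2\zeta\,v(C_a).$$
The last step uses $\|Z\|_F^2\ge(\operatorname{tr}Z)^2/k$ for $k\times k$ matrices. This is where the number of colors enters.

Apply (11) to each of the $K^2$ terms of the expansion. Since $\gamma\zeta$ is small,
$$0\le2\,\mathbb E\,v(C_a)-\frac{\gamma d}{4k}\,\mathbb E\,v(C_a)^2+2K^2n^{-3}.$$
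Summing over $a$ proves the lemma. ∎

### 6.3 Decided nodes follow their cluster

Let $b(a)$ maximize $f_{ab}$, with ties broken by a fixed rule. Call it the *target* of $C_a$ and of its nodes. Let $I$ be the set of nodes whose color is not their target.

If $i\in I$ and $\gamma\|\xi_i\|_\infty\le1/4$, then $z_{i\sigma_i}\le2/3$. Hence, with $R=\sum_i(1-z_{i\sigma_i})$,
$$|I|\le3R+4\gamma\sum_{i\in I}\|\xi_i\|_\infty,\qquad \mathbb ER\le\bar v+n^{-2}. \tag{12}$$
The second bound follows from (11), since $P_i(1-z_{i\sigma_i})=v_i$.

We need one consequence of (2). If $S_1,\dots,S_k$ have at most $3m$ nodes each, then every set $Y$ satisfies
$$\sum_{i\in Y}\max_b|(W\mathbf 1_{S_b})_i|\le3\zeta\Big(|Y|+2\sum_b|S_b|\Big). \tag{13}$$
To see this, group the nodes of $Y$ by the maximizing $b$ and by sign, and apply (2) to each group.

**Proof of Theorem 3(a).** Lemma 7 and Cauchy–Schwarz give $\bar v^2\le(8n/\kappa)(\bar v+1/n)$, so $\bar v\le8n/\kappa+1/n$. For a calm coloring, (13) gives $\sum_i\|\xi_i\|_\infty\le C\zeta n$. By (12),
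$$\mathbb E|I|\le Cn(1/\kappa+\gamma\zeta).$$
The claim follows from $\operatorname{ov}\ge1-2|I|/n$. ∎

### 6.4 Exact recovery

Now let $k=r$. Call a cluster *settled* if its symmetric difference with some color class has at most $K/100$ nodes. That color is then its target, and its value of $f_{ab}$ exceeds all others by at least $Kd/5$. Let $U$ be the union of the unsettled clusters.

**Lemma 8.** Every coloring satisfies $|U|\le400|I|$.

**Proof.** Suppose there are $x\ge1$ unsettled clusters and $|I|<xK/400$. Let $I_b$ consist of the nodes of $I$ whose color or target is $b$. Then
$$\sum_b|I_b|<xK/200.$$

If an unsettled cluster is the only one with target $b$, then $|I_b|>K/100$. There are fewer than $x/2$ such clusters. So more than $x/2$ clusters share their target with another cluster.

As $k=r$, more than $x/4$ colors are the target of no cluster. One of these has $n_b\le K/50$. Comparing each target with this color gives
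$$n_{b(a)}\le(4/3+1/50)K\le1.4K\quad\text{for all }a.$$
A color targeted by $\ell\ge2$ clusters thus has $|I_b|\ge(\ell-1.4)K\ge0.3\,\ell K$. Summing gives $\sum_b|I_b|>0.15\,xK$, a contradiction. ∎

**Proof of Theorem 3(b).** Consider a calm coloring. Each class is obtained from its settled cluster, or from the empty set, by adding nodes of $U\cup I$ and removing nodes of $I$. By (3), (13) and Lemma 8,
$$\sum_{i\in Y}\|\xi_i\|_\infty\le C\zeta\,(|Y|+|I|)\quad\text{for every }Y. \tag{14}$$

First take $Y=I$. Since $\gamma\zeta$ is small, (12) gives $|I|\le4R$. Colorings that are not calm contribute $O(1/n)$ to the expectations, so
$$\mathbb E|I|\le4\bar v+C/n. \tag{15}$$

Next take $Y=\{i:\|\xi_i\|_\infty>Kd/20\}$. Then (14) gives $|Y|\le C|I|/\kappa$. At a node outside $U\cup Y$, the best score leads by at least $Kd/10$, so $v_i\le2ke^{-\gamma Kd/10}\le n^{-2}$. Hence
$$\bar v\le\mathbb E\,v(U)+C\,\mathbb E|I|/\kappa+C/n .$$

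Cauchy–Schwarz and Lemmas 7 and 8 give
$$\mathbb E\,v(U)\le\Big(\frac{\mathbb E|U|}K\;\mathbb E\sum_av(C_a)^2\Big)^{1/2}\le\frac C{\sqrt\kappa}\Big(\mathbb E|I|+\bar v+\frac1n\Big).$$
Together with (15), these bounds yield $\bar v\le C\bar v/\sqrt\kappa+C/n$. Since $\kappa$ exceeds a large constant, $\bar v=O(1/n)$, and so $\mathbb E|I|=O(1/n)$.

Thus $I$ is empty with probability $1-O(1/n)$. By Lemma 8, every cluster is then settled and monochromatic. Settled clusters have distinct targets, so the color classes are exactly the clusters. ∎
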